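# Loss Correction without the Clean Distribution: Universality and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss correction is a standard remedy for corrupted data. Iacovissi, Lu and Williamson extended it from label corruption to attribute and joint corruption, but their corrected loss is computed from the clean distribution, which a learner does not know. We show that this knowledge is unnecessary whenever learning is possible at all. Suppose that some algorithm reaches excess risk $\varepsilon$ from $n$ corrupted samples, uniformly over a dominated convex family of distributions. The kernel, the model class and the bounded loss are arbitrary. First, one corrected loss reproduces the clean Bayes risk on the whole family, up to an affine offset and an error $O(\sqrt{\varepsilon\log(en/\varepsilon)})$. Minimizing it and applying a fixed map to the minimizer learns to the same accuracy, also from finite samples. Second, an explicit convex surrogate lowers the population excess risk to $O(\varepsilon\log(en/\varepsilon))$. Third, the error of the corrected loss is optimal up to a universal constant, including the logarithm. We also determine the additional price of near-unbiasedness.

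**Keywords:** learning theory, Markov kernels, loss correction, Bayes risk, minimax theorem

## 1. Introduction

A learner is often evaluated on one distribution and trained on a distorted version of it. When the distortion is known, a convenient response is to keep minimizing risk and change only the loss. For invertible label noise this is well understood (Natarajan et al., 2013; van Rooyen and Williamson, 2015; Patrini et al., 2017).

Iacovissi et al. (2026) ask how far this idea extends across corruptions described by Markov kernels. Their main correction theorem gives a generalized loss, depending on the whole model and on a corrupted point, whose corrupted risk equals the clean risk. It is built from the Bayesian inverse of the kernel. As they point out, this inverse depends on the clean distribution. Their theorem therefore says that *for every distribution there is a corrected loss*.

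Learning calls for the opposite order of quantifiers: *one corrected loss for all distributions*. This cannot always be achieved, since a kernel may destroy the information needed to choose a model. We prove that loss of that information is the only obstruction to approximate correction, and we find the optimal error of the approximation.

### 1.1 Motivations, Approach, and Contributions

An algorithm can select a good model without estimating any risk. A corrected loss does more, since it compares all models through sample averages. We bridge this gap by studying how a successful algorithm constrains the shape of the Bayes risk.

**C1 Consequences of Learnability.** If a problem can be learned from corrupted data, then its Bayes risk, minus an affine function, is nearly determined by the corrupted distribution (Theorem 5). The bound involves neither the size of the data space nor that of the model class.

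**C2 Distribution-Free Mitigations.** Every learner yields a bounded corrected loss valid for all candidate distributions at once (Theorem 8). We need no invertibility of the kernel, no factorization of its Bayesian inverse, and no risk minimizer. We deduce finite-sample guarantees and, for totally bounded classes, the equivalence of learnability and correctability (Corollaries 9 and 10). Theorem 12 gives a convex alternative.

**C3 The Exact Price of Correction.** The errors in Theorem 8 cannot be improved beyond constants, already for a corruption that erases one binary attribute (Theorem 13).

| Correction | Main requirement | Uses the clean distribution | Error |
|---|---|---|---|
| Reconstruction | left-invertible kernel | no | $0$ |
| Iacovissi et al. (2026) | factorized Bayesian inverse | yes | $0$ |
| Theorem 8(1) | some learner succeeds | no | $O(\sqrt{\varepsilon\log(en/\varepsilon)})$, optimal |

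## 2. Technical Background

### 2.1 Markov Kernels and Families of Distributions

Let $Z=X\times Y$ and $Z'$ be measurable spaces, and let $\kappa\colon Z\rightsquigarrow Z'$ be a known Markov kernel. For a finite measure $M$ on $Z$, write $|M|$ for its mass, $\tilde M=M\circ\kappa$ for its corruption, and $\tilde Mg=\int g\,d\tilde M$. The clean distribution is an unknown member of a family $\mathcal D$.

**Assumption A.** The family $\mathcal D$ is nonempty and convex, and all $\tilde P$ with $P\in\mathcal D$ have densities with respect to one $\sigma$-finite measure $\nu$.

The second condition holds for every kernel when the clean distributions are dominated. It holds for the family of all distributions when $Z'$ is countable, or when the measures $\kappa(z,\cdot)$ are dominated, as for Gaussian attribute noise with finitely many labels.

Let $\mathcal C=\{cP:c\ge0,\ P\in\mathcal D\}$, a convex cone. Let $\Phi$ be the unit ball of $L^\infty(\nu)$, which is weak\* compact. For $M,M'\in\mathcal C$ whose corruptions have densities $p,p'$, define, with $0/0=0$,

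$$
\Delta(M,M')=\int\frac{(p-p')^2}{p+p'}\,d\nu=\max_{\varphi\in\Phi}\big[2(\tilde M-\tilde M')\varphi-(\tilde M+\tilde M')\varphi^2\big].\tag{1}
$$

The equality follows by pointwise maximization. It shows that $\Delta$ is positively homogeneous and subadditive in the pair $(M,M')$, hence convex. Also,

$$
\int(\sqrt p-\sqrt{p'})^2d\nu\le\Delta(M,M')\le\|\tilde M-\tilde M'\|_1 .
$$

### 2.2 Learning Problems and Learners

Fix a nonempty model class $\mathcal H$ and a loss $\ell$ with values in $[0,1]$. The risk and the Bayes risk are

$$
R_h(P)=\mathbb E_{(x,y)\sim P}\,\ell(h(x),y),\qquad L(P)=\inf_{h\in\mathcal H}R_h(P).
$$

Let $\mathcal R$ be the closed convex hull of $\{R_h\}$ in $[0,1]^{\mathcal D}$ with the product topology. It is compact, its elements are affine, and $L(P)=\min_{r\in\mathcal R}r(P)$. We call its elements *randomized models*.

When $\mathcal H$ is a compact metric space and each $h\mapsto R_h(P)$ is continuous, these are exactly the risks of models drawn from a probability measure on $\mathcal H$, by weak compactness. This covers finite classes and compact parametric classes with continuous losses. In general they are pointwise limits of such risks.

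We extend $r$ and $L$ to $\mathcal C$ by homogeneity, and write $r(M-M')=r(M)-r(M')$. Then $r$ is linear, and $L$ is concave and superadditive.

**Definition 1.** The problem is *$(n,\varepsilon)$-learnable under $\kappa$* if there is a map $s\mapsto\mathcal A_s$ from $(Z')^n$ to $\mathcal R$ such that, for every $P\in\mathcal D$, the function $s\mapsto\mathcal A_s(P)$ is measurable and

$$
\mathbb E_{S\sim\tilde P^n}\mathcal A_S(P)\le L(P)+\varepsilon .
$$

Pointwise expectations of random elements of $\mathcal R$ belong to $\mathcal R$, since $\mathcal R$ is closed and its finite-dimensional projections are compact and convex. The definition therefore includes randomized algorithms with outputs in $\mathcal H$.

**Assumption B.** The problem is $(n,\varepsilon)$-learnable under $\kappa$ and $(n_0,\varepsilon_0)$-learnable from clean data, where $n,n_0\ge1$ and $\varepsilon,\varepsilon_0\in(0,1]$. We set

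$$
\Lambda=\log(en_0/\varepsilon)\ge1 .
$$

The clean learner is not an extra requirement. One can always take $(n_0,\varepsilon_0)=(n,\varepsilon)$, by corrupting the clean sample. A better clean learner only improves the bounds. Both assumptions are in force throughout, except that Corollary 10 uses only Assumption A. The letters $C,C_0,C_1,C_2$ denote universal constants.

We repeatedly use the following form of Fan's (1953) theorem.

**Minimax theorem.** *Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and $\mathcal W$ a nonempty convex set. If $F\colon\mathcal K\times\mathcal W\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal K}\sup_{\mathcal W}F=\sup_{\mathcal W}\min_{\mathcal K}F$.*

## 3. Consequences of Learnability: Approximate Data Processing Equalities

### 3.1 Preliminary Properties

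We use the learners only through two facts. The first says that distributions which look alike after corruption share a good model.

**Lemma 2.** *For every $M\in\mathcal C$ there is $\rho_M\in\mathcal R$ such that $\rho_M(M)\le L(M)+\varepsilon|M|$ and, for all $M'\in\mathcal C$ with $|M'|=|M|$,*

$$
\rho_M(M')\le L(M')+2\varepsilon|M|+2n\Delta(M,M').
$$

*Proof.* By homogeneity assume $|M|=1$, and put $\rho_M=\mathbb E_{S\sim\tilde M^n}\mathcal A_S$. The first claim is Definition 1. Let $f(s)=\mathcal A_s(M')-L(M')\in[0,1]$, and let $p_n,p_n'$ be the two sample densities. Since $p_n\le2p_n'+2(\sqrt{p_n}-\sqrt{p_n'})^2$,

$$
\int fp_n\le2\varepsilon+2\int(\sqrt{p_n}-\sqrt{p_n'})^2 .
$$

Squared Hellinger distance is subadditive over products, so the last integral is at most $n\Delta(M,M')$. ∎

The second fact says that a mixture can be replaced by a sample of its components. From now on, random elements of $\mathcal D$ always take finitely many values.

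**Lemma 3.** *Let $P_1,\dots,P_k$ be independent copies of a random $P\in\mathcal D$, and let $\hat P=\frac1k\sum_iP_i$. Then*

$$
0\le L(\mathbb EP)-\mathbb EL(\hat P)\le\varepsilon_0+n_0/k .
$$

*Proof.* The lower bound is Jensen's inequality. Draw $n_0$ independent uniform indices in $\{1,\dots,k\}$, and for each draw a point from the corresponding $P_i$. Given the $P_i$, this sample $S$ has law $\hat P^{n_0}$. The clean learner thus satisfies $\mathbb E\mathcal A_S(\hat P)\le\mathbb EL(\hat P)+\varepsilon_0$.

Now condition on $S$ and the indices. A component $P_i$ whose index was not drawn keeps its original law, so $\mathcal A_S(P_i)$ has conditional mean $\mathcal A_S(\mathbb EP)\ge L(\mathbb EP)$. The other components contribute nonnegative terms. Hence $\mathbb E\mathcal A_S(\hat P)\ge L(\mathbb EP)-n_0/k$. ∎

### 3.2 Conservation of Statistical Information

For a random $P\in\mathcal D$, let

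$$
J(P)=L(\mathbb EP)-\mathbb EL(P)\in[0,1].
$$

This is the reduction in Bayes risk obtained by being told $P$, the statistical information of DeGroot (1962). Our key estimate shows that it changes little when the values of $P$ are replaced by distributions with similar corruptions.

**Proposition 4.** *For every random pair $(P,P')\in\mathcal D^2$ and every $\eta\in(0,1]$,*

$$
|J(P)-J(P')|\le\eta J(P)+\varepsilon_0+\frac{C_0\Lambda}{\eta}\big(\varepsilon+n\,\mathbb E\Delta(P,P')\big).
$$

The proof is in Appendix B. By duality, the part of the Bayes risk hidden by the corruption is nearly affine.

**Theorem 5.** *Let $\varepsilon_0+\sqrt{\varepsilon\Lambda}\le\delta\le1$ and fix $P_*\in\mathcal D$. There is an affine $b\colon\mathcal D\to\mathbb R$ with $b(P_*)=0$ such that, for all $P,P'\in\mathcal D$,*

$$
(L-b)(P)-(L-b)(P')\le C_1\Big(\delta+\frac{n\Lambda}{\delta}\Delta(P,P')\Big).\tag{2}
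$$

*Proof.* Let $C_1=C_0+2$, and call the right-hand side $c(P,P')$. On the span of the differences $P-P'$, define

$$
\pi(v)=\inf\sum_iw_i\big[c(P_i,P_i')-L(P_i)+L(P_i')\big],
$$

where the infimum is over finite representations $v=\sum_iw_i(P_i-P_i')$ with $w_i\ge0$.

A nontrivial representation of $0$ defines, after normalization, a random pair with $\mathbb EP=\mathbb EP'$. Proposition 4 with $\eta=\delta$ gives

$$
\mathbb EL(P)-\mathbb EL(P')=J(P')-J(P)\le\mathbb Ec(P,P').
$$

Thus $\pi(0)=0$. Concatenating representations of $v$ and $-v$ shows that $\pi$ is finite, and it is sublinear by construction. By the Hahn–Banach theorem there is a linear $f\le\pi$. In particular $f(P-P')\le c(P,P')-L(P)+L(P')$. Take $b(P)=-f(P-P_*)$. ∎

## 4. Loss Correction for Unknown Clean Distributions

We can now address the question:

> *If some algorithm learns from corrupted data, does minimizing a corrected loss also succeed?*

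### 4.1 Existing Work on Corruption-Corrected Learning

**Reconstruction.** A left inverse of $\kappa$ gives an exactly unbiased loss for all distributions (van Rooyen and Williamson, 2015). Kernels that merge distinct distributions have no left inverse, even when the distinction is irrelevant to the task.

**Bayesian inversion.** The correction theorem of Iacovissi et al. (2026, Section 5.2.3) uses $\tilde\ell(h,\cdot)=\kappa^\dagger(\ell\circ h)$, where $\kappa^\dagger$ is the Bayesian inverse of $\kappa$ at a fixed $P$. It assumes that a minimizer exists and that $\kappa^\dagger$ factorizes into attribute and label kernels. The underlying risk identity needs neither assumption, but it is guaranteed only at that $P$.

**Finite observability.** With finitely many actions and outcomes, partial monitoring theory shows that consistency forces the loss differences of Pareto optimal actions to have unbiased estimators (Piccolboni and Schindelhauer, 2001; Bartók et al., 2014). This is the closest qualitative precedent for our result. It rests on finite cell decompositions, and does not give dimension-free bounds on bias and variance in terms of a learner's performance.

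Appendix A discusses further connections and the origins of our tools.

### 4.2 A Distribution-Free Framework

**Definition 6.** A *correction* consists of:

- a bounded generalized loss $\tilde\ell\colon\mathcal H\times Z'\to\mathbb R$, measurable in its second argument;
- an *offset* $b\colon\mathcal D\to\mathbb R$;
- a *repair* $r_h\in\mathcal R$ for each $h\in\mathcal H$.

We write $\tilde R_h(P)$ and $V_h(P)$ for the mean and variance of $\tilde\ell(h,\cdot)$ under $\tilde P$.

To use a correction, one minimizes the corrupted risk over $\mathcal H$ and returns the repair of the minimizer. The loss and the repairs are fixed before any data are seen. The offset is common to all models and is never evaluated. Adding a constant to the loss and subtracting it from the offset makes the loss nonnegative, if desired.

**Example 1.** Both additions are needed. Let $\kappa$ be constant. A class with one model is trivially learnable, although its risk may vary with $P$, so an offset is necessary. Next let $X=\{1,\dots,K\}$, and let model $j$ have loss $\mathbf 1\{x=j\}$. The uniform mixture makes the problem $(1,1/K)$-learnable. Yet any corrected loss has a minimizer $j$ independent of $P$, and its excess risk is $1$ when $x=j$ almost surely. So a repair is necessary.

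The next lemma turns inequalities such as (2) into losses.

**Lemma 7.** *Let $\mathcal K\subseteq\mathcal R$ be nonempty, compact and convex, and let $r^\circ\in\mathcal R$. Let $b$ be affine with $b(P_*)=0$, and let $d\ge0$ and $\gamma\ge\max\{1,d\}$. Suppose that for all $P,P'\in\mathcal D$,*

$$
\min_{r\in\mathcal K}(r-b)(P)-(r^\circ-b)(P')\le d+\gamma\Delta(P,P').
$$

*Then there are $r\in\mathcal K$ and a measurable $g$ with $|g|\le6\gamma$ such that, for all $P\in\mathcal D$,*

$$
r(P)+\frac{\operatorname{Var}_{\tilde P}g}{4\gamma}\le\tilde Pg+b(P)\le r^\circ(P)+d-\frac{\operatorname{Var}_{\tilde P}g}{4\gamma}.
$$

*Proof.* Consider the inequality

$$
(r-b)(P)-2\gamma\tilde P\varphi+\gamma\tilde P\varphi^2\le d+(r^\circ-b)(P')-2\gamma\tilde P'\varphi-\gamma\tilde P'\varphi^2.\tag{3}
$$

The left side minus the right side is affine in $(P,P')$. It is convex and lower semicontinuous in $(r,\varphi)\in\mathcal K\times\Phi$, because $\tilde P\varphi^2=\sup_{\psi\in\Phi}\tilde P(2\varphi\psi-\psi^2)$. By (1) and the hypothesis, its minimum is nonpositive for each $(P,P')$. The minimax theorem gives one pair $(r,\varphi)$ satisfying (3) for all $P,P'$.

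Choose a version of $\varphi$ bounded by $1$ everywhere, and let $c$ be the supremum of the left side of (3) over $P$. Evaluating both sides at $P_*$ shows that $-2\gamma\le c\le4\gamma$. Take $g=2\gamma\varphi+c$, and use $\operatorname{Var}_{\tilde P}g\le4\gamma^2\tilde P\varphi^2$. ∎

**Theorem 8 (Universality of loss correction).** *There is a universal constant $C$ with the following property. Let $\delta\in(0,1]$ and $\gamma=Cn\Lambda/\delta$.*

1. *If $\delta\ge\varepsilon_0+\sqrt{\varepsilon\Lambda}$, there is a correction with affine offset and $|\tilde\ell|\le6\gamma$ such that, for all $h\in\mathcal H$ and all $P\in\mathcal D$,*

$$
r_h(P)+\frac{V_h(P)}{4\gamma}\le\tilde R_h(P)+b(P)\le R_h(P)+C\delta-\frac{V_h(P)}{4\gamma}.\tag{4}
$$

2. *If $t\in[\varepsilon,1]$ and $\delta\ge\varepsilon_0+\sqrt{\varepsilon(\Lambda+1/t)}$, there is a correction with affine offset and $|\tilde\ell|\le6\gamma$ such that, for all $h$ and $P$, we have $r_h(P)\le R_h(P)+3t$ and*

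$$
r_h(P)+\frac{V_h(P)}{4\gamma}\le\tilde R_h(P)+b(P)\le r_h(P)+C\delta-\frac{V_h(P)}{4\gamma}.\tag{5}
$$

Up to the offset and the error, part 1 places the corrected risk between the clean risks of a model and of its repair. Part 2 makes the loss nearly unbiased for the model actually returned, with variance at most $2C^2n\Lambda$.

*Proof.* Take $b$ from Theorem 5 and $C=2C_1+35$. For part 1, apply Lemma 7 to each $h$ with $\mathcal K=\mathcal R$, $r^\circ=R_h$ and $d=C\delta$. Its hypothesis follows from (2), since $\min_rr(P)=L(P)$ and $R_h(P')\ge L(P')$.

For part 2, let $\mathcal V$ be the compact convex set of those $r\in\mathcal R$ which satisfy

$$
(r-b)(P)-(r-b)(P')\le C\delta+\gamma\Delta(P,P')\tag{6}
$$

for all $P,P'$. We find the repairs in $\mathcal V$.

*Step 1: one pair at a time.* Fix $P_0,P,P'\in\mathcal D$ and write $\Delta=\Delta(P,P')$. We construct a model that satisfies (6) for this pair and has excess risk at most $3t$ at $P_0$.

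Let $s_i=(1+\delta)^{-i}$ for $i\ge0$, and let $I$ be the first index with $s_I\le t$. Then

$$
s_I\ge t/2,\qquad I\le3\Lambda/\delta,\qquad\sum_{i=1}^Is_i^{-1}\le\frac4{t\delta}.
$$

Let $\rho_i$ be the model of Lemma 2 for $P_0+s_iP$. Its excess risk at both $P_0+s_iP$ and $P_0+s_iP'$ is at most $D_i=4\varepsilon+2ns_i\Delta$. Moreover,

$$
\rho_I(P_0)\le L(P_0+s_IP)+2\varepsilon\le L(P_0)+3t .
$$

For $w=\rho_{i+1}-\rho_i$ we have $w(P_0+s_{i+1}P)\le D_i$ and $w(P_0+s_iP')\ge-D_i$. Subtracting and dividing by $s_{i+1}$ gives

$$
w(P-P')\le\delta\,w(P')+8\varepsilon/s_{i+1}+8n\Delta .
$$

Sum over $i<I$. The terms in $w$ telescope, and $\varepsilon/t\le\delta^2$, so

$$
(\rho_I-\rho_0)(P-P')\le33\delta+24n\Lambda\Delta/\delta .
$$

Finally, apply (2) to $(P_0+P)/2$ and $(P_0+P')/2$:

$$
\begin{aligned}
\rho_0(P-P')&\le L(P_0+P)-L(P_0+P')+2\varepsilon\\
&\le b(P)-b(P')+(2C_1+2)\delta+C_1n\Lambda\Delta/\delta .
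\end{aligned}
$$

Adding the last two bounds shows that $\rho_I$ satisfies (6) for this pair.

*Step 2: all pairs.* Keep $P_0$ fixed. The left side of (6) minus its right side is affine and continuous in $r$, and concave in $(P,P')$. The minimax theorem on $\{r\in\mathcal R:r(P_0)\le L(P_0)+3t\}$ shows that this set meets $\mathcal V$.

*Step 3: all distributions.* Fix $h$. By Step 2, $\min_{r\in\mathcal V}[r(P_0)-R_h(P_0)]\le3t$ for every $P_0$. The minimax theorem gives one $r_h\in\mathcal V$ with $r_h\le R_h+3t$ on all of $\mathcal D$. Lemma 7 with $\mathcal K=\{r_h\}$ and $r^\circ=r_h$ now gives (5). ∎

### 4.3 Accurate Learning from Distributions and Samples

**Corollary 9.** *The correction of Theorem 8(1) has the following properties for every $P\in\mathcal D$.*

1. *With $\tilde L=\inf_h\tilde R_h$, we have $0\le\tilde L(P)+b(P)-L(P)\le C\delta$ and, for every $h$,*

$$
r_h(P)-L(P)\le\tilde R_h(P)-\tilde L(P)+C\delta .
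$$

2. *Let $\mathcal H_0\subseteq\mathcal H$ be finite and nonempty, and let $\beta\in(0,1)$. Let $\hat h$ minimize over $\mathcal H_0$ the average of $\tilde\ell$ on $N$ independent corrupted samples. If $N\ge n\Lambda\delta^{-2}\log(2|\mathcal H_0|/\beta)$, then with probability at least $1-\beta$,*

$$
r_{\hat h}(P)\le\min_{h\in\mathcal H_0}R_h(P)+21C\delta .
$$

*Proof.* Part 1 follows from (4) and $r_h\ge L$ by taking infima.

For part 2, put $x=\log(2|\mathcal H_0|/\beta)$. By Bernstein's inequality and a union bound, with probability at least $1-\beta$ each empirical average differs from $\tilde R_h(P)$ by at most

$$
\sqrt{\frac{2V_h(P)x}N}+\frac{8\gamma x}N\le\frac{V_h(P)}{4\gamma}+\frac{10\gamma x}N .
$$

The variance terms cancel against those in (4). Hence $r_{\hat h}(P)\le R_h(P)+C\delta+20\gamma x/N$ for every $h\in\mathcal H_0$, and $\gamma x/N\le C\delta$. ∎

**Corollary 10.** *Suppose that $\mathcal H$ is totally bounded for the distance $\sup_{P\in\mathcal D}|R_h(P)-R_{h'}(P)|$. The following are equivalent.*

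1. *For every $\varepsilon>0$, the problem is $(n,\varepsilon)$-learnable under $\kappa$ for some $n$.*
2. *For every $d>0$, some correction satisfies $r_h\le\tilde R_h+b\le R_h+d$ on $\mathcal D$ for all $h$.*

*The implication from 1 to 2 holds for every class.*

*Proof.* Assume 1. Set $\delta=\min\{1,d/C\}$ and $\varepsilon_0=\delta/2$, and choose $n_0$ accordingly. Then choose $\varepsilon$ so small that $\varepsilon\log(en_0/\varepsilon)\le\delta^2/4$, and apply Theorem 8(1).

Assume 2. Minimize the empirical corrected risk over a finite $d$-net and return the repair. The expected excess risk is at most $2d$ plus twice the expected largest sampling error on the net. The latter tends to zero uniformly in $P$, because the loss is bounded. ∎

**Remark 11.** If every element of $\mathcal R$ is already the risk of a model in $\mathcal H$, the repair can be built into the loss. In Theorem 8(2), give each model that occurs as a repair one of the losses attached to it. Give all other models the loss $\tilde\ell(h_*,\cdot)+1$, for a fixed $h_*$. For this new loss, $R_h\le\tilde R_h+b$ for every $h$, and $\tilde L+b\le L+3t+C\delta$. Every minimizer then has clean excess risk at most $3t+C\delta$.

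### 4.4 A Convex Correction Formula

The square root disappears if the loss may be indexed by score functions and only has to control excess risk. Let $\mathcal U$ be the set of measurable $u\colon Z'\to[-n/\varepsilon,n/\varepsilon]$, and define

$$
\ell^\sharp(u,\tilde z)=u(\tilde z)+\sup_{P'\in\mathcal D}\big[L(P')-\tilde P'u\big].
$$

This loss is convex in $u$ and bounded in absolute value by $1+2n/\varepsilon$. It is the dual form of the maximum entropy method of Mazuelas and Pérez (2019) with a total variation penalty. Our contribution is the following guarantee. Write $S_u(P)$ for the mean of $\ell^\sharp(u,\cdot)$ under $\tilde P$, and $L^\sharp=\inf_uS_u$.

**Theorem 12.** *For each $u\in\mathcal U$ there is $r_u\in\mathcal R$ such that, for all $P\in\mathcal D$,*

$$
r_u(P)-L(P)\le2\big(S_u(P)-L^\sharp(P)\big)+C_2(\varepsilon_0+\varepsilon\Lambda).
$$

*Proof.* Put $\gamma=n/\varepsilon$. The minimax theorem on $\gamma\Phi$ gives

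$$
L^\sharp(P)=\sup_{P'}\big[L(P')-\gamma\|\tilde P-\tilde P'\|_1\big]\ge0 .
$$

Let $P$ be random, and choose $P'$, as a function of $P$, within $\varepsilon$ of this supremum. Then $\gamma\|\tilde P-\tilde P'\|_1\le2$, so $n\Delta(P,P')\le2\varepsilon$. Since $S_u$ is affine,

$$
\mathbb ES_u(P)\ge L^\sharp(\mathbb EP)\ge L(\mathbb EP')-\gamma\,\mathbb E\|\tilde P-\tilde P'\|_1\ge\mathbb EL^\sharp(P)+J(P')-\varepsilon .
$$

Proposition 4 with $\eta=1/2$ gives $J(P)\le2J(P')+2\varepsilon_0+12C_0\varepsilon\Lambda$. As $J(P)=\min_r\mathbb E(r-L)(P)$, we obtain

$$
\min_{r\in\mathcal R}\mathbb E\big[(r-L)(P)-2(S_u-L^\sharp)(P)\big]\le2\varepsilon_0+(12C_0+2)\varepsilon\Lambda .
$$

Apply the minimax theorem to $r\in\mathcal R$ and the finitely supported law of $P$. ∎

### 4.5 Discussion: Optimality of the Correction Errors

Take $(n_0,\varepsilon_0)=(n,\varepsilon)$ and $n\ge(4/\varepsilon)^4$. The errors in the two parts of Theorem 8 are then of order

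$$
\sqrt{\varepsilon\log n}\qquad\text{and}\qquad\sqrt{\varepsilon\log n}+\sqrt{\varepsilon/t},
$$

while error $1$ is always achieved by a constant loss. Both orders are optimal, even if the loss may be arbitrarily large and the offset need not be affine.

**Theorem 13.** *Let $\varepsilon\in(0,1]$, $n\ge(4/\varepsilon)^4$ and $a=\min\{1,\sqrt{\varepsilon\log n}\}$. Each statement below holds for some $(n,\varepsilon)$-learnable problem with a finite data space and a deterministic attribute corruption.*

1. *Every correction with $r_h\le\tilde R_h+b\le R_h+d$ for all $h$ has $d\ge a/8$.*
2. *For a given $t\in[\varepsilon,1/48]$, every correction with $r_h\le R_h+3t$ and $r_h\le\tilde R_h+b\le r_h+d$ for all $h$ has $d\ge\max\{a/8,\ \sqrt{\varepsilon/t}/50\}$.*

*Proof.* Take $Y=\{0,1\}$, the loss $\ell(p,y)=1-p(y)$, and all distributions whose label is $0$ almost surely. Any function $f\colon X\to[0,1]$ is then the loss of a model. Write $e_x$ for the point mass at attribute $x$. In both constructions, the corruption erases a sign and leaves at most $2\sqrt n$ possible observations.

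To prove learnability, it suffices to give, for each corrupted law, a model with excess risk at most $\varepsilon/2$ under all compatible clean laws. Indeed, apply this choice to the empirical corrupted law $\hat Q$. Keeping the true conditional law of the sign produces a clean law compatible with $\hat Q$, at $\ell_1$ distance $\|\hat Q-\tilde P\|_1$ from $P$. Excess risk is $1$-Lipschitz for this distance, and $\mathbb E\|\hat Q-\tilde P\|_1\le\sqrt{2\sqrt n/n}\le\varepsilon/2$.

We also note that a correction as in statement 2 satisfies

$$
|(r_h-r_{h'})(P-P')|\le2d\qquad\text{whenever }\tilde P=\tilde P'.\tag{7}
$$

*First construction.* Let $K=\lceil\sqrt n\rceil\ge16$ and $X=\{1,\dots,K\}\times\{\pm1\}$. Models are probability vectors $q$ with all $q_i\ge K^{-2}$, and

$$
f_q(i,\sigma)=(1+a\sigma)\frac{\log(1/q_i)}{4\log K}.
$$

Given the law $p$ of $i$, let $q$ maximize $\sum_ip_i\log q_i$ over the models. First-order optimality gives $\sum_ip_iq_i'/q_i\le1$ for every model $q'$. A compatible clean law determines numbers $c_i\in[1-a,1+a]$ with

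$$
R_q(P)-R_{q'}(P)=\frac{\sum_ip_ic_i\log(q_i'/q_i)}{4\log K}\le\frac{a^2}{4\log K}\le\frac\varepsilon2 .
$$

Here we used $c\log y\le y-c+c\log c\le y-1+(c-1)^2$. So the problem is $(n,\varepsilon)$-learnable.

Every $r\in\mathcal R$ has the form $r(e_{i,\sigma})=(1+a\sigma)\psi_r(i)$ with $\frac1K\sum_i\psi_r(i)\ge1/4$. This holds for the models by Jensen's inequality, and it survives mixtures and limits. The least possible value $\mu$ of $\psi_r(i)$ does not depend on $i$ and is attained by a model $h_i$. Since $q_i$ can exceed $1/2$, we have $\mu\le1/16$.

Consider a correction as in statement 1. Let $h$ be the uniform vector, $P=e_{i,+}$ and $P'=e_{i,-}$. Since $\tilde P=\tilde P'$,

$$
\begin{aligned}
r_h(P)&\le R_h(P')+d+b(P)-b(P'),\\
L(P')\le r_{h_i}(P')&\le L(P)+d+b(P')-b(P).
\end{aligned}
$$

Add these inequalities and average over $i$. We get $(1+a)(\frac14-\mu)\le(1-a)(\frac14-\mu)+2d$, which proves statement 1.

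For a correction as in statement 2, fix a repair $r$ and an index $i$ with $\psi_r(i)\ge1/4$. The repair $r'$ of $h_i$ has $\psi_{r'}(i)\le\mu+3t\le1/8$. Thus $(r-r')(e_{i,+}-e_{i,-})\ge a/4$, and (7) gives $d\ge a/8$.

*Second construction.* Let $X=\{0,+,-\}$, and let the corruption merge $+$ and $-$. Put $\tau=48t$ and $\alpha=\sqrt{\varepsilon/(2\tau)}$. For $\theta\in[0,1]$ define

$$
f_\theta(0)=\tau\theta^2,\qquad f_\theta(\pm)=\tfrac12(1\pm\alpha)(1-\theta)^2 .
$$

The risk is $A\theta^2+B(1-\theta)^2$. The corrupted law determines $A=\tau P(0)$ and $B_0=(1-P(0))/2$, and $|B-B_0|\le\alpha B_0$. The choice $\theta=B_0/(A+B_0)$ has excess risk

$$
\frac{A^2(B-B_0)^2}{(A+B)(A+B_0)^2}\le\alpha^2\tau=\frac\varepsilon2 .
$$

So this problem is also $(n,\varepsilon)$-learnable.

Randomized models are now laws of $\theta$. The repair $r$ of the model $0$, evaluated at $e_0$, satisfies $\mathbb E\theta^2\le1/16$. Hence it has $\mathbb E(1-\theta)^2\ge9/16$. The repair $r'$ of the model $1$, evaluated at $(e_++e_-)/2$, satisfies $\mathbb E(1-\theta)^2\le6t\le1/8$. Therefore $(r-r')(e_+-e_-)\ge7\alpha/16$, and (7) gives $d\ge7\alpha/32\ge\sqrt{\varepsilon/t}/50$.

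Statement 2 follows by choosing the construction with the larger bound. ∎

## 5. Conclusions

We replaced knowledge of the clean distribution by the weakest condition under which a mitigation could succeed, namely that some algorithm learns. Three conclusions follow.

- Generalized losses, with a fixed repair, are a universal mitigation for totally bounded classes under label, attribute and joint corruption.
- A learner of accuracy $\varepsilon$ forces an approximate Bayes risk equality across the whole family. For $n\ge(4/\varepsilon)^4$, the optimal worst-case correction error has order $\min\{1,\sqrt{\varepsilon\log n}\}$.
- Controlling excess risk is cheaper than tracking risks. A convex surrogate loses only a logarithmic factor in population accuracy.

### 5.1 Limitations and Future Work

The kernel must be known, and the family must satisfy Assumption A. The corrections are approximate and come from separation arguments, so we claim no efficient algorithm. Without compactness of the model class, a repair may be only a limit of randomized predictors. Theorem 13 shows that the correction errors are optimal, but we do not claim the same for the sample size in Corollary 9 or the logarithm in Theorem 12.

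## Appendix A. Related Existing Paradigms

**Estimating linear functionals.** For a single affine functional on a convex family, a two-point modulus determines the estimation rate, and sample averages attain it (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Lemma 7 adapts the duality argument of the last two works. Those results start from a functional that can be estimated. In our setting no individual risk need be estimable, and Theorems 5 and 8 supply the functionals.

**Learning versus evaluation.** Edmonds et al. (2022) show that agnostic binary classification and estimation of its risks have comparable complexity under noninteractive local privacy. There the loss is the 0-1 loss and the channel may be chosen. Here the loss is arbitrary and the channel is fixed.

**Convex surrogates.** The loss $\ell^\sharp$ belongs to the maximum entropy and Fenchel–Young constructions (Grünwald and Dawid, 2004; Blondel et al., 2020). Cao et al. (2025) use an infimal convolution involving the Bayes risk to obtain linear regret bounds without corruption.

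**Origins of the tools.** Lemma 2 is a standard Hellinger change of measure. The idea behind Lemma 3, that learnability makes the optimal risk stable under sampling, appears in Shalev-Shwartz et al. (2010). The random weights in Appendix B are a discrete form of stochastic localization (Eldan, 2013). The first construction in Theorem 13 is inspired by the use of entropy as an almost affine function far from all affine ones (Kalton, 1978; Ribe, 1979; see Cabello Sánchez et al., 2005).

## Appendix B. Proof of the Conservation of Statistical Information

We first compare the information in a small binary split. We then decompose a general mixture into $O(\Lambda)$ such splits.

**Lemma 14.** *Let $A,A',B,B'\in\mathcal C$ with $|A|=|A'|$ and $|B|=|B'|$. For $|s|\le1$ put*

$$
M_s=(1+s)A+(1-s)B,\qquad j(s)=L(M_0)-\tfrac12\big(L(M_s)+L(M_{-s})\big),
$$

*and define $M_s'$ and $j'$ in the same way from $A',B'$. Let*

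$$
D=3\varepsilon(|A|+|B|)+3n\big(\Delta(A,A')+\Delta(B,B')\big).
$$

*Then, for every even integer $q\ge2$,*

$$
\big|j(\tfrac12)-j'(\tfrac12)\big|\le\frac{22}q\,j(\tfrac{11}{16})+11qD .
$$

*Proof.* For $|s|\le1/2$, let $\rho_s=\rho_{M_s}$. By Lemma 2 and subadditivity of $\Delta$, its excess risk is at most $D$ at each of the four measures

$$
(1+s)A^*+(1-s)B^*,\qquad A^*\in\{A,A'\},\quad B^*\in\{B,B'\}.
$$

Divide $[-1/2,1/2]$ into $q$ equal intervals. For one such interval $[s,s']$, let $w=\rho_{s'}-\rho_s$. Then $w\ge-D$ on the four measures at $s$, and $w\le D$ on the four measures at $s'$. Consequently

$$
\omega:=2D+w(M_s-M_{s'})=2D+w(B-A)/q\ge0,
$$

and

$$
\begin{aligned}
(1+s)\,w(A'-A)&\ge-D-w(M_s)\ge-\omega,\\
(1+s')\,w(A'-A)&\le D-w(M_{s'})\le\omega .
\end{aligned}
$$

Hence $|w(A'-A)|\le2\omega$. The same argument, with coefficients $1-s$ and $1-s'$, gives $|w(B'-B)|\le2\omega$. Summing over the intervals,

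$$
\sum\omega=2qD+U/q,\qquad\text{where }U=(\rho_{1/2}-\rho_{-1/2})(B-A).
$$

The number $j(1/2)$ is within $D$ of $\frac12\sum_\pm(\rho_0-\rho_{\pm1/2})(M_{\pm1/2})$. The same holds for $j'(1/2)$, with $M'$ in place of $M$. On each interval, $|w(M'_{\pm1/2}-M_{\pm1/2})|\le4\omega$. Telescoping from $0$ to each endpoint therefore gives

$$
|j(\tfrac12)-j'(\tfrac12)|\le2D+2\sum\omega=2D+4qD+2U/q.\tag{8}
$$

To bound $U$, evaluate $\rho_{\pm1/2}$ at $M_{\pm11/16}$:

$$
L(M_{\pm11/16})\le L(M_{\pm1/2})+D\pm\tfrac3{16}\,\rho_{\pm1/2}(A-B).
$$

Add these two inequalities and use $L(M_{1/2})+L(M_{-1/2})\le2L(M_0)$. This yields $\frac3{16}U\le2j(\frac{11}{16})+2D$, so $U\le11(j(\frac{11}{16})+D)$. Substitute in (8), and use $2+4q+22/q\le11q$. ∎

*Proof of Proposition 4.* Let $k=\lceil n_0/\varepsilon\rceil$ and $m=\lceil30\Lambda\rceil$. Take independent copies $(P_i,P_i')$, $i\le k$, of the pair. Independently, take independent uniform signs $\xi_{i,l}$ for $i\le k$ and $1\le l\le m+3$. For $0\le l\le m+3$ define

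$$
W_{i,l}=\frac1k\prod_{v=1}^l\Big(1+\frac{\xi_{i,v}}2\Big),\qquad a_l=\mathbb EL\Big(\sum_iW_{i,l}P_i\Big),
$$

and define $a_l'$ from the $P_i'$. Since $\mathbb EW_{i,l}=1/k$, superadditivity and concavity give

$$
\mathbb EL(P)\le a_l\le L(\mathbb EP).\tag{9}
$$

*The endpoints.* By Lemma 3, $L(\mathbb EP)-a_0\le\varepsilon_0+\varepsilon$. At time $m$, use an optimal model for a component $i^*$ of largest weight. This shows that

$$
L\Big(\sum_iW_{i,m}P_i\Big)-\sum_iW_{i,m}L(P_i)\le\sum_{i\ne i^*}W_{i,m}\le\sum_{i<i'}\sqrt{W_{i,m}W_{i',m}} .
$$

For a uniform sign $\xi$, we have $(\mathbb E\sqrt{1+\xi/2})^2=(2+\sqrt3)/4<e^{-1/15}$. Therefore $a_m-\mathbb EL(P)\le\frac k2e^{-2\Lambda}\le\varepsilon$. Together with (9), these bounds give

$$
0\le J(P)-(a_0-a_m)\le\varepsilon_0+2\varepsilon,\tag{10}
$$

and the same holds with primes.

*One step.* For $l<m$, apply Lemma 14 to

$$
A=\sum_{i:\,\xi_{i,l+1}=1}W_{i,l}P_i,\qquad B=\sum_{i:\,\xi_{i,l+1}=-1}W_{i,l}P_i,
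$$

and their primed versions. By symmetry of the signs,

$$
\mathbb Ej(\tfrac12)=a_l-a_{l+1},\qquad\mathbb Ej'(\tfrac12)=a_l'-a_{l+1}' .
$$

By subadditivity, $\mathbb ED\le3(\varepsilon+n\mathbb E\Delta(P,P'))$.

Let $\sigma_i$ be the majority of $\xi_{i,l+1},\xi_{i,l+2},\xi_{i,l+3}$. The $\sigma_i$ are independent uniform signs, independent of the components and of the weights at time $l$. Moreover,

$$
\mathbb E\Big[\prod_{v=1}^3\Big(1+\frac{\xi_{i,l+v}}2\Big)\,\Big|\,\sigma_i\Big]=1+\frac{11}{16}\sigma_i ,
$$

since the two conditional means are $(27+3\cdot9)/32$ and $(3\cdot3+1)/32$. Conditional Jensen's inequality now gives

$$
\mathbb Ej(\tfrac{11}{16})=a_l-\mathbb EL\Big(\sum_iW_{i,l}\big(1+\tfrac{11}{16}\sigma_i\big)P_i\Big)\le a_l-a_{l+3}.
$$

*Summation.* By telescoping and (9), $\sum_{l<m}(a_l-a_{l+3})\le3J(P)$. Summing the expected bounds of Lemma 14 and using (10), we obtain

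$$
|J(P)-J(P')|\le\varepsilon_0+2\varepsilon+\frac{66}qJ(P)+33qm\big(\varepsilon+n\mathbb E\Delta(P,P')\big).
$$

Choose $q=2\lceil33/\eta\rceil$. Then $66/q\le\eta$, $q\le68/\eta$ and $m\le31\Lambda$, which proves the proposition. ∎
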